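# ONE PRICE, ONE SQUARE: A SHORT PROOF OF THE AREA CHAIR WORKLOAD FORMULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yin & Xin (2026) show that more accurate AI-assisted reviews can leave an Area Chair (AC) with more verification to do. Their main theorem is an exact formula for this workload, proved by applying the Karush–Kuhn–Tucker (KKT) conditions to two convex programs. We prove the full theorem, with the same hypotheses and threshold, by differentiating one product and expanding one square. The argument uses no convexity, constraint qualification, or multipliers. Its equality case also determines exactly when the formula holds and which allocations are then optimal. The same square shortens the proof of their second theorem, on the amount of human judgment that prevents extra work: a single assessment task replaces a construction with one task per attribute and a limit of block inverses.

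## 1 INTRODUCTION

Reviewers who start from AI drafts inherit a common error, which an AC cannot remove by averaging their reports. Yin & Xin (2026) measure the consequence by the least cost of the further assessments needed to estimate a paper's quality to a given accuracy. Their main result (Theorem 3.3, stated in full as Theorem B.3) computes this cost for all sufficiently demanding targets. The reports enter only through their precision along one vector $w^*$. A panel that loses precision along $w^*$ therefore creates work, whatever it gains elsewhere.

The original proof treats two nonlinear programs in turn. For an AC without reports, it checks Slater's condition, invokes the necessity of the KKT conditions, and computes the multiplier. For an AC with reports, it establishes convexity of the posterior risk, computes its gradient, and supplies new multipliers that certify a candidate allocation. Yet the answer is affine in both the target precision and the precision of the reports. This suggests a question:

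*Can the workload formula be read off a single linear inequality?*

We show that it can. Precision along $w^*$ has a price $W_0$: no task supplies it more cheaply, and the tasks used by the AC without reports supply it at exactly that price. To reach error $\varepsilon$, the AC needs at least $1/\varepsilon$ units of this precision and must buy whatever the reports do not provide. This lower bound is already the formula. It is attained by solving a linear equation, so the program with reports needs no optimality theory of its own.

### 1.1 RELATED WORK

**AC workload.** The closest work is Yin & Xin (2026); we cite appendix numbers from the conference submission of that title. The model, Theorems 3.1 and 4.2 below, the optimal allocation, and the dominance criterion in Proposition 4.1 are theirs. We know of no other proof of the full workload theorem. Our contribution is the shorter derivation, its equality case, and the single-task construction. We assume none of their lemmas.

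**Optimal experimental design.** Up to a rescaling of the tasks, the problem without reports is the $c$-optimal design problem of Elfving (1952). Both of our ingredients are classical there. The price inequality is the necessary half of the equivalence theorem (Kiefer, 1974). Bounding a variance through a test vector is the Cauchy–Schwarz, or weak duality, step of design theory (Pukelsheim, 1980; 1993). We prove both directly and observe that one test vector serves the problems with and without reports.

**Design with prior information.** Chaloner (1984) and El-Krunz & Studden (1991) give Bayesian versions of Elfving's theorem. The latter prove that the classical support remains optimal for large samples when its size equals the number of parameters. This anticipates the support statement of Theorem 3.1, which has no such restriction on size. Sagnol & Pronzato (2023) treat Bayesian $c$-optimality through an equivalent squared-penalty lasso and its Lagrangian dual. The proof below needs neither the geometry of Elfving's theorem nor a reformulation.

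## 2 MODEL FORMULATION

We recall the model of Yin & Xin (2026). A paper has attributes $x\sim\mathcal N(m_0,\Lambda)$ in $\mathbb R^d$, with $\Lambda\succ0$. Its quality is $q=\theta^\top x$ for a rubric $\theta\ne0$.

### 2.1 Precision supplied by the reports

There are $K$ reviewers. Human-only reports have independent Gaussian errors of covariance $\Sigma\succ0$. AI drafts have a common Gaussian error of covariance $T_D\succeq0$ and independent ones of covariance $\Sigma_D\succ0$. An assisted report gives weight $E$ to the human assessment and $I-E$ to the draft, where $E$ is diagonal with entries in $[0,1]$. The averages of the human reports, drafts, and assisted reports have error covariances

$$
\Omega_H=\frac{\Sigma}{K},\qquad \Omega_D=T_D+\frac{\Sigma_D}{K},\qquad \Omega_A=(I-E)\Omega_D(I-E)+E\Omega_HE. \tag{1}
$$

All three are positive definite; for $\Omega_A$, note that $(I-E)v$ and $Ev$ cannot both vanish when $v\neq0$. After reading a panel of type $g\in\{H,A\}$, the AC has posterior precision

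$$P_g:=\Lambda^{-1}+\Omega_g^{-1}\succ0.$$

### 2.2 Precision purchased by the AC

A menu consists of tasks $a_1,\dots,a_L\in\mathbb R^d$ with costs $c_\ell>0$. Effort $t_\ell\ge0$ measures $a_\ell^\top x$ with precision $t_\ell$ and costs $c_\ell t_\ell$. For $t\in\mathbb R^L$, put $J(t):=\sum_\ell t_\ell a_\ell a_\ell^\top$. The workload at target $\varepsilon>0$ is

$$
W_g(\varepsilon):=\min\big\{c^\top t:\ t\ge0,\ \ \theta^\top(P_g+J(t))^{-1}\theta\le\varepsilon\big\}. \tag{2}
$$

It is $+\infty$ when no allocation is feasible. Otherwise the minimum is attained, because the feasible set is closed and the costs are positive.

## 3 ONE PRICE DETERMINES THE WORKLOAD

Without reports or prior, the cost of reaching unit error is

$$
W_0:=\inf\big\{c^\top t:\ t\ge0,\ \ J(t)\succ0,\ \ \theta^\top J(t)^{-1}\theta\le1\big\}. \tag{3}
$$

Throughout this section we assume, as the original theorem does, that some $\tilde t$ with $J(\tilde t)\succ0$ attains this infimum. Set

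$$w^*:=J(\tilde t)^{-1}\theta,\qquad \mathcal S:=\{\ell:\tilde t_\ell>0\}.$$

**Theorem 3.1** (Yin & Xin, 2026, Theorems 3.3 and B.3)**.** *For each $g\in\{H,A\}$ there is $\xi_g\in\mathbb R^L$, vanishing outside $\mathcal S$, with $J(\xi_g)w^*=P_gw^*$. For any such choice, the threshold*

$$\varepsilon_*:=\min\{\tilde t_\ell/\xi_{g,\ell}:\ g\in\{H,A\},\ \xi_{g,\ell}>0\}$$

*lies in $(0,\infty)$, and the following hold for $0<\varepsilon<\varepsilon_*$.*

*(i) The allocation $t_g^*:=\tilde t/\varepsilon-\xi_g$ is optimal, and its support is $\mathcal S$.*

*(ii) The resulting posterior covariance of $x$ and $q$ is $(P_g+J(t_g^*))^{-1}\theta=\varepsilon w^*$.*

*(iii) The workload is*

$$W_g(\varepsilon)=\frac{W_0}{\varepsilon}-W_0\,w^{*\top}\big(\Lambda^{-1}+\Omega_g^{-1}\big)w^*. \tag{4}$$

*(iv) The workload gap is $W_A(\varepsilon)-W_H(\varepsilon)=W_0\,w^{*\top}(\Omega_H^{-1}-\Omega_A^{-1})w^*$.*

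The proof, in Appendix A.2, shows that every feasible $t$ satisfies

$$
c^\top t\ \ge\ W_0\,w^{*\top}J(t)w^*\ \ge\ W_0\Big(\frac1\varepsilon-w^{*\top}P_gw^*\Big), \tag{5}
$$

and that both inequalities are tight at $t_g^*$. The first gives the price of precision along $w^*$, and the second gives the quantity the AC must buy.

Equation (5) holds at every target, so it also settles when the formula is valid. Let $\bar{\mathcal S}:=\{\ell:c_\ell=W_0(a_\ell^\top w^*)^2\}$ be the set of tasks that charge exactly the price $W_0$.

**Corollary 3.2** (Equality case)**.** *For every $\varepsilon>0$, the right side of Equation (4) is a lower bound on $W_g(\varepsilon)$. It is exact if and only if the linear system*

$$t\ge0,\qquad t_\ell=0\ \text{ for }\ell\notin\bar{\mathcal S},\qquad J(t)w^*=\theta/\varepsilon-P_gw^*$$

*has a solution, and the solutions are then precisely the optimal allocations. Moreover, $w^*$ does not depend on the choice of $\tilde t$.*

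The proof is in Appendix A.3. The last assertion, which the original paper proves by a separate second-derivative argument, is one more instance of equality in Equation (5).

**A two-attribute instance.** The example of Yin & Xin (2026) has coordinate tasks, $\theta=(1,1)^\top$, $c=(1,25)^\top$, $\Lambda=10I$, $\Omega_H=I$, and $\Omega_A=\operatorname{diag}(1/2,11/9)$. Here $\tilde t=(6,6/5)^\top$, $w^*=(1/6,5/6)^\top$, $W_0=36$, and $\varepsilon_*=12/11$. Assistance loses $13/132$ units of precision along $w^*$, and buying them back costs $39/11$. Against $W_H(1)=37/5$, this is their increase of 48%.

## 4 ONE TASK DETECTS A WEAKER PANEL

We now let the menu vary and drop the attainment assumption. To show that a loss of precision in any direction can create work, Yin & Xin (2026, Proposition 3.2) use $d-1$ cheap tasks and one expensive task, and analyze the limit of infinite effort on the cheap ones. We instead run the argument of Section 3 backwards. We first choose a direction $w$ in which precision is lost, and then choose a task that makes the bound along $w$ tight.

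**Proposition 4.1.** *Fix $\theta\ne0$. If $\Omega_A\preceq\Omega_H$, then $W_A(\varepsilon)\le W_H(\varepsilon)$ for all menus, costs, and targets. Otherwise, for every sufficiently small $\varepsilon>0$, some menu with a single task of unit cost has $W_H(\varepsilon)<W_A(\varepsilon)<\infty$.*

**How much human input suffices?** Write $W_A(\varepsilon;eI)$ for the workload when $E=eI$, and define

$$
r:=\max_{u\ne0}\frac{u^\top\Omega_Du}{u^\top\Omega_Hu},\qquad
\kappa:=\max_{u\ne0}\frac{u^\top(T_D+\Sigma_D)u}{u^\top\Sigma u},\qquad
\rho:=\max_{u\ne0}\frac{u^\top T_Du}{u^\top\Sigma u}.
$$

Let $f(s):=(s-1)_+/(s+1)$ and $e_H:=f(r)$.

**Theorem 4.2** (Yin & Xin, 2026, Theorem 4.1)**.** *Let $e\in[0,1]$. Then $W_A(\varepsilon;eI)\le W_H(\varepsilon)$ for all rubrics, menus, positive costs, and targets if and only if $e\ge e_H$. Furthermore,*

$$f(K\rho)\le e_H\le f\big(\kappa+(K-1)\rho\big).$$

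Both results are proved in Appendix B. The simplification lies in Proposition 4.1. The passage from it to Theorem 4.2 is the short calculation of the original paper.

## 5 CONCLUSION

The AC's workload is the price of precision along $w^*$ multiplied by the precision still missing. Proving the formula in this form removes both uses of the KKT conditions and gives its exact range of validity. The same reasoning shows that one task can expose any failure of dominance. Like the original, our proof of the formula assumes a nonsingular optimal design without reports; we do not treat singular designs.

## A PROOFS FOR SECTION 3

### A.1 Preliminaries

**Lemma A.1** (One square)**.** *Let $M\succ0$, $\theta^\top w=1$, and $\varepsilon>0$.*

*(a) If $\theta^\top M^{-1}\theta\le\varepsilon$, then $w^\top Mw\ge1/\varepsilon$, with equality only if $Mw=\theta/\varepsilon$.*

*(b) If $Mw=\theta/\varepsilon$, then $\theta^\top M^{-1}\theta=\varepsilon$ and $w^\top Mw=1/\varepsilon$.*

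*Proof.* For (a), put $v=Mw-\theta/\varepsilon$. Then

$$0\le v^\top M^{-1}v=w^\top Mw-\frac2\varepsilon+\frac{\theta^\top M^{-1}\theta}{\varepsilon^2}\le w^\top Mw-\frac1\varepsilon.$$

Part (b) follows by substitution. □

### A.2 Proof of Theorem 3.1

*Proof.* Write $w=w^*$.

*Step 1: the price.* For $t\ge0$ with $J(t)\succ0$, let $\phi(t)=\theta^\top J(t)^{-1}\theta$. The rescaled allocation $\phi(t)\,t$ is feasible in Equation (3), so

$$(c^\top t)\,\phi(t)\ge W_0.$$

Since $c^\top\tilde t=W_0>0$ and $\phi(\tilde t)\le1$, it follows that $\theta^\top w=\phi(\tilde t)=1$ and that $\tilde t$ minimizes this product. By the rule $\partial(J^{-1})=-J^{-1}(\partial J)J^{-1}$, the $\ell$th partial derivative of the product at $\tilde t$ is $c_\ell-W_0(a_\ell^\top w)^2$. We can slightly raise any coordinate of $\tilde t$, or slightly lower any coordinate in $\mathcal S$, while keeping $t\ge0$ and $J(t)\succ0$. Hence

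$$c_\ell\ge W_0(a_\ell^\top w)^2\quad\text{for all }\ell,\qquad\text{with equality for }\ell\in\mathcal S. \tag{6}$$

*Step 2: the lower bound.* Let $t$ be feasible in Equation (2), for any $\varepsilon>0$. Multiplying Equation (6) by $t_\ell$ and summing gives the first inequality in Equation (5). Lemma A.1(a) with $M=P_g+J(t)$ gives the second.

*Step 3: equality.* By Equation (6), $a_\ell^\top w\ne0$ on $\mathcal S$. Put $z=J(\tilde t)^{-1}P_gw$, and set $\xi_{g,\ell}=\tilde t_\ell\,(a_\ell^\top z)/(a_\ell^\top w)$ on $\mathcal S$ and zero elsewhere. Then $J(\xi_g)w=J(\tilde t)z=P_gw$, so a vector $\xi_g$ as in the statement exists.

Any such vector has a positive entry, because $w^\top J(\xi_g)w=w^\top P_gw>0$. Thus $0<\varepsilon_*<\infty$. For $\varepsilon<\varepsilon_*$, the allocation $t_g^*=\tilde t/\varepsilon-\xi_g$ is positive on $\mathcal S$ and zero elsewhere, so the first inequality in Equation (5) is tight. Also,

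$$\big(P_g+J(t_g^*)\big)w=P_gw+\theta/\varepsilon-P_gw=\theta/\varepsilon,$$

which is (ii). By Lemma A.1(b), $t_g^*$ is feasible and the second inequality is tight as well. This proves (i) and (iii), and subtraction gives (iv). □

### A.3 Proof of Corollary 3.2

*Proof.* Step 2 gives the lower bound. The allocation $\tilde t/\varepsilon$ is feasible, so the minimum in Equation (2) is attained. The bound is therefore exact if and only if some feasible $t$ makes both inequalities in Equation (5) tight, and such $t$ are then precisely the minimizers.

By Equation (6), an allocation $t\ge0$ makes the first inequality tight exactly when it vanishes outside $\bar{\mathcal S}$. By Lemma A.1, it is feasible and makes the second tight exactly when $(P_g+J(t))w^*=\theta/\varepsilon$. This is the stated system.

Finally, let $t'$ be another minimizer in Equation (3). Equation (6) gives $w^{*\top}J(t')w^*\le c^\top t'/W_0=1$. Lemma A.1(a), with $M=J(t')$ and $\varepsilon=1$, then forces $J(t')w^*=\theta$. □

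## B PROOFS FOR SECTION 4

### B.1 Proof of Proposition 4.1

*Proof.* Inversion reverses the order of positive definite matrices, so $\Omega_A\preceq\Omega_H$ is equivalent to $P_A\succeq P_H$. In that case every allocation feasible for $H$ is feasible for $A$, and $W_A\le W_H$.

Otherwise, some $w$ satisfies $w^\top P_Aw<w^\top P_Hw$. After a small perturbation and a rescaling, we may assume $\theta^\top w=1$. Put $y=P_Hw$, and take any $\varepsilon>0$ with $\varepsilon\,y^\top w<1$ and $\varepsilon\,y^\top P_A^{-1}y<1$. Offer the single task

$$a:=\theta-\varepsilon y$$

at unit cost. Since $a^\top w=1-\varepsilon\,y^\top w>0$, the effort $s:=1/(\varepsilon\,a^\top w)$ is positive.

*The assisted panel needs more effort.* We have $(P_H+s\,aa^\top)w=y+a/\varepsilon=\theta/\varepsilon$, so $W_H(\varepsilon)\le s$ by Lemma A.1(b). For $0\le t\le s$,

$$w^\top(P_A+t\,aa^\top)w<w^\top(P_H+s\,aa^\top)w=1/\varepsilon.$$

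By Lemma A.1(a), no such $t$ is feasible for $A$. Hence $W_A(\varepsilon)>s$.

*Its workload is finite.* Let $M=P_A+t\,aa^\top$ with $t>0$. Evaluating $M\succeq t\,aa^\top$ at the vector $M^{-1}a$ gives $a^\top M^{-1}a\le1/t$. Since $\theta=a+\varepsilon y$ and $M^{-1}\preceq P_A^{-1}$, the triangle inequality gives

$$\sqrt{\theta^\top M^{-1}\theta}\le t^{-1/2}+\varepsilon\sqrt{y^\top P_A^{-1}y}.$$

The last term is less than $\sqrt\varepsilon$, so every sufficiently large $t$ is feasible. □

### B.2 Proof of Theorem 4.2

*Proof.* By Proposition 4.1 and Equation (1), the workload comparison holds for all assessment problems exactly when

$$(1-e)^2\Omega_D+e^2\Omega_H\preceq\Omega_H,\qquad\text{that is,}\qquad(1-e)^2r\le1-e^2.$$

At $e=1$, both this inequality and $e\ge e_H$ hold. For $0\le e<1$, it reduces to $(1-e)r\le1+e$, which is equivalent to $e\ge e_H$.

For the bounds, write

$$\frac{u^\top\Omega_Du}{u^\top\Omega_Hu}=\frac{u^\top(T_D+\Sigma_D)u+(K-1)\,u^\top T_Du}{u^\top\Sigma u}.$$

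This ratio is at least $K\,u^\top T_Du/u^\top\Sigma u$ and at most $\kappa+(K-1)\rho$. Maximizing over $u\ne0$ gives $K\rho\le r\le\kappa+(K-1)\rho$. Since $f$ is nondecreasing on $[0,\infty)$, the bounds on $e_H=f(r)$ follow. □
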